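# Greedy splitting of weighted graphs in almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a connected undirected graph with $m$ weighted edges, the greedy splitting algorithm starts from the partition with one part and repeatedly divides a part along the lightest available cut. The standard implementation pays for a minimum cut computation at every split. For positive integer weights bounded by a polynomial in $m$, this paper gives a randomized algorithm that, with high probability, performs all the splits exactly in $m^{1+o(1)}$ total time. More generally, under the same assumptions and within the same total time, we maintain an exact minimum cut of every connected component under arbitrary edge deletions. The method covers the near-minimum cuts by two-dimensional grids and maintains the minimum on each grid in polylogarithmic time per update.

**Key words.** Greedy splitting – $k$-way cut – Minimum cut – Decremental algorithm – Near-minimum cut – Monge matrix

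## 1. Introduction

Let $G=(V,E,w)$ be a connected undirected graph with $n$ vertices and $m$ edges. Throughout the paper, weights are positive integers of size $m^{O(1)}$. For $W\subseteq V$ with $|W|\ge2$, let $\lambda(W)$ be the weight of a minimum cut of $G[W]$. We consider two problems.

**Problem 1 (Greedy splitting).** Compute partitions $\mathcal P_1=\{V\},\mathcal P_2,\dots,\mathcal P_n$ of $V$, where $\mathcal P_{i+1}$ is obtained by choosing $W\in\mathcal P_i$ with the least $\lambda(W)$ and dividing it along a minimum cut of $G[W]$. Each step is output by listing one side of its cut.

**Problem 2 (Decremental minimum cut).** While edges of $G$ are deleted one at a time, maintain a minimum cut of every connected component with at least two vertices.

### 1.1. Greedy splitting

Saran and Vazirani [23] proved that $\mathcal P_k$ is a $(2-\frac2k)$-approximate minimum $k$-way cut. Zhao, Nagamochi and Ibaraki [25] made this algorithm, which they call GSA, the basis of a framework for multiway partition problems. Their time bound for graphs is $O(kn(m+n\log n))$. Karger's minimum cut algorithm [16] reduces it to $\tilde O(km)$, which is $\tilde O(mn)$ for the whole sequence. The factor $k$ remains because each split may remove only a few vertices from a large part.

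Faster algorithms are known for related tasks. The ratio $2-\frac2k$ can be obtained in almost-linear time from a Gomory–Hu tree [1], but the resulting partitions need not be the greedy ones. Nalam and Saranurak [21] compute the partition that GSA reaches when no cut below a given threshold remains, in $\tilde O(m\min\{m^{3/4},n^{4/5}\})$ time; see [24] for small thresholds. In that task any cut below the threshold may be used. Problem 1 requires an exact minimum at every step, and these minima go both up and down.

**Theorem 1.** *For polynomially bounded positive integer weights, a randomized algorithm solves Problem 1 in $m^{1+o(1)}$ time with high probability.*

### 1.2. Minimum cuts under deletions

In unweighted graphs, an exact minimum cut can be maintained with subpolynomial update time as long as its value is small [7, 26]. For arbitrary values, polynomial update times are given in [9, 17]. For weighted graphs, subpolynomial update time is known for a $(1+o(1))$-approximation [7]. The decremental flow algorithm of [4] compares the cut value between two fixed vertices with a fixed threshold. To our knowledge, no published algorithm for Problem 2 with general polynomial weights improves on recomputation after each deletion.

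Let $\operatorname{vol}(X)$ be the sum of the unweighted degrees of the vertices of $X$ in the initial graph.

**Theorem 2.** *For polynomially bounded positive integer weights, a randomized data structure solves Problem 2 in $m^{1+o(1)}$ total time with high probability. After each deletion it holds the exact minimum cut weight of every component $W$ with $|W|\ge2$. On request it lists a side $X$ of such a cut, with $\operatorname{vol}(X)\le\operatorname{vol}(W)/2$, in $\operatorname{vol}(X)\,m^{o(1)}$ time. Deletions may depend on earlier answers.*

**Table 1.** Total running times for weighted graphs.

| problem | by repeated use of [16] | this paper |
|---|---|---|
| GSA up to $k$ parts | $\tilde O(km)$ | $m^{1+o(1)}$ |
| GSA for all $k$ | $\tilde O(mn)$ | $m^{1+o(1)}$ |
| exact decremental minimum cut | $\tilde O(m^2)$ | $m^{1+o(1)}$ |

A random sample of the edges tells us which cuts are nearly minimum, but not which one is the minimum. There can be $\Theta(n^2)$ such cuts, and one deletion can change the weights of many of them. We cover these cuts by *grids*, each consisting of the unions of a prefix of one list with a prefix of another.

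The proof has two main steps. Lemma 5 maintains the exact minimum on a grid. Lemma 6 maintains a cover by grids with almost linearly many changes, using the fact that deletions never make a cut heavier.

Several ingredients come from earlier work. The structure in Subsection 2.1 is closely related to Benczúr's representation of near-minimum cuts [3]. The Monge property of cuts was used for static minimum cuts in [8, 20], and the switching points in Lemma 5 follow the bridges of Overmars and van Leeuwen [22]. The auxiliary Lemma 3 combines vertex sparsification over an expander hierarchy, as in Jin and Sun [14], with local random contraction, as in [7, 21]. Sampling terminals at all scales is familiar from isolating cuts [19].

We put $N=2m$, assume that $N$ is large, and write $\hat O(x)$ for $xN^{o(1)}$. High probability means $1-N^{-C}$ for any desired constant $C$, also when a subproblem is much smaller than $N$.

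## 2. Near-minimum cuts

### 2.1. Structural lemmas

Let $H$ be a multigraph on a set $V$, and let $h(X)$ be the number of edges leaving $X$. We call $H$ *$c$-connected* if $h(X)\ge c$ for every nonempty proper subset $X$.

Given terminals $s$ and $t$, an *$(s,t)$-cut* is a set containing $s$ but not $t$. It is a *$\tau$-cut* if $h(X)\le\tau$. Two $(s,t)$-cuts *cross* if neither contains the other. A set $X$ *divides* $C$ if both $C\cap X$ and $C-X$ are nonempty.

**Lemma 1.** *Let $H$ be $c$-connected and $\tau<4c/3$. The union of any nonempty family of $\tau$-cuts is the union of at most two of them, and it is a $(2\tau-c)$-cut. The same holds for intersections.*

*Proof.* Take a minimal subfamily with the same union, and suppose that it has three members $X_1,X_2,X_3$. Then the four sets
$$X_1\cap X_2\cap X_3,\quad X_1-X_2-X_3,\quad X_2-X_1-X_3,\quad X_3-X_1-X_2$$
are nonempty. They correspond to the membership patterns of odd parity, and two such patterns differ in two places. Hence every edge leaves at least as many of the $X_i$ as of these four sets. This gives $4c\le3\tau$, a contradiction.

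Submodularity gives $h(X_1\cup X_2)\le2\tau-h(X_1\cap X_2)\le2\tau-c$. For intersections, take complements. ∎

Call a set *light* if $h(X)\le1.025c$. Call a cut *generated* if it is obtained from light $(s,t)$-cuts by unions and intersections. Such a cut is a union of intersections, so two applications of Lemma 1 give
$$h(S)\le1.1c\qquad\text{for every generated cut }S.\tag{1}$$

**Lemma 2.** *Let $H$ be $c$-connected, let $S$ be a generated cut, and let $J$ be $H[S]$ or $H[V-S]$.*

1. *$J$ is $0.45c$-connected.*
2. *For any two terminals in $J$, the $0.575c$-cuts of $J$ form a chain under inclusion.*
3. *Suppose that a light $(s,t)$-cut $X$ crosses $S$. Then there are $u\in S-X$ and $v\in X-S$, each an end of an edge leaving $S$. Moreover, $X\cap S$ is a $0.575c$-cut of $H[S]$ for $(s,u)$, and $X-S$ is a $0.575c$-cut of $H[V-S]$ for $(v,t)$.*

*Proof.* If $V(J)$ is partitioned into $r$ nonempty sets with $e$ edges between different sets, then $rc\le h(S)+2e\le1.1c+2e$. The case $r=2$ proves the first claim. Two crossing $0.575c$-cuts would give $r=4$ and $e\le1.15c$, which is impossible.

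In the third claim, $X$ divides both $S$ and $V-S$. It cuts at least $0.45c$ edges inside each, and hence at most $0.575c$ inside each. Since $h(S-X)\ge c$, some edge joins $S-X$ to $V-S$. This gives $u$, and $v$ is obtained in the same way. ∎

### 2.2. Testing for small cuts

We use two known results.

**Theorem 3 (Goranci, Räcke, Saranurak and Tan [11]).** *Consider an unweighted graph on $N^{O(1)}$ vertices under edge insertions and deletions. In deterministic $\hat O(1)$ amortized time, one can explicitly maintain for each component a rooted tree of depth $O(\log N)$ whose leaves are its vertices, with the following property for some $q=N^{o(1)}$.*

*Let $C_x$ be the set of leaves below a node $x$, and give the tree edge above $x$ capacity $h(C_x)$. For every set $X$ of leaves, the nodes can be colored red and blue so that $X$ is the set of red leaves and the bichromatic edges have total capacity at most $q\,h(X)$.*

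**Theorem 4 (Kratsch and Wahlström [18]).** *Given a graph and a vertex set $T$, one can find in randomized polynomial time, with exponentially small error probability, a set of $O(|T|^3)$ vertices that contains a minimum $(A,B)$-vertex cut for all $A,B\subseteq T$. These cuts may meet $A\cup B$.*

Theorem 4 has the following consequence for a multigraph with $r$ terminals. Attach $\lfloor\tau\rfloor+1$ pendant edges to each terminal, and apply the theorem to the line graph with these edges as $T$. Then contract the original edges that were not selected. This leaves $O((r\tau)^3)$ edges. It preserves the minimum cut value of every bipartition of the terminals for which that value is at most $\tau$, since such a cut cannot remove all pendant edges at a terminal.

**Lemma 3.** *Let $1\le c\le\tau<4c/3$ and $c=O(\log N)$. A multigraph of size $N^{O(1)}$ can be maintained under insertions and deletions so that the following query is answered with high probability whenever the graph is $c$-connected: given nonempty sets $A,B$ with $|A|+|B|\le4$, is there a set $X\supseteq A$, disjoint from $B$, with $h(X)\le\tau$? Updates and queries take $\hat O(1)$ amortized time.*

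*Proof.* Apply Theorem 3 with all edges subdivided. Disregard the subdividing vertices and the nodes with no other leaves below them. Capacities remain upper bounds on $h(C_x)$. Let $b$ be $\lceil q\tau\rceil$ plus the depth bound.

Call a node *thin* if it is the root or the edge above it has capacity at most $b$. The *portals* of a thin node $x$ are the vertices of $C_x$ that lie in $A\cup B$ or have an edge leaving $C_x$. There are at most $b+4$ of them.

To list the edges leaving $C_x$, we store at every node the syndrome of this edge set in a binary BCH code correcting $b$ errors. A node's syndrome is the sum of those of its children, so updates propagate along ancestors. Decoding at a thin node takes $\operatorname{poly}(b,\log N)$ time [6].

Call $X\subseteq C_x$ *admissible for $x$* if it is the set of red leaves in a coloring of the subtree at $x$ with at most $b$ bichromatic edges, each of capacity at most $b$. Then $X\cap C_y$ is admissible for every descendant $y$. Every set with $h(X)\le\tau$ is admissible for the root, because the edge above a node $y$ with $C_y\ne V$ has capacity at least one.

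A *summary* of a thin node $x$ is a graph obtained from $H[C_x]$ by identifying vertices and dropping loops, with the images of the portals recorded. It has at most $\sigma=O((b\tau)^3)$ vertices and edges, and satisfies the following condition.

> If an admissible $X$ cuts at most $\tau$ edges of $H[C_x]$, then some vertex set of the summary agrees with $X$ on the portals and cuts no more edges than $X$.

A maximum flow computation in the summary of the root answers the query. A summary stays valid as long as its subtree, the edges incident to $C_x$ and the portals are unchanged. Thus an update or query invalidates $\hat O(1)$ summaries, amortized. We recompute them from the bottom up at query time. The summary of a leaf is trivial, so it remains to construct that of an internal thin node $x$ in $\hat O(1)$ time.

Let $y_1,y_2,\dots$ be the maximal thin proper descendants of $x$. Obtain $L$ from $H[C_x]$ by replacing each $H[C_{y_i}]$ by its summary and identifying all other vertices to one vertex $\infty$. We do not build $L$. Every vertex other than $\infty$ has degree at most $\sigma+b$, and its neighbors are found by walking up the tree.

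For each bipartition of the portals, take an admissible $X$ inducing it that cuts the fewest edges, provided that this number is at most $\tau$. By complementing, assume that $x$ is blue. Then $X$ is contained in the union of at most $b$ of the sets $C_{y_i}$.

Replace $X$ in each of these sets as its summary permits. We obtain $Y\subseteq V(L)-\{\infty\}$ with $|Y|\le b\sigma$, which agrees with $X$ on the portals and cuts no more edges. Discard the components of $L[Y]$ that contain no portal of $x$.

Give the edges of $L$ independent random ranks, drawn when first needed. From each portal, run Prim's algorithm until it has $b\sigma$ vertices or reaches $\infty$. We claim that these searches cover $Y$ with probability at least $(b\sigma(\tau+1))^{-3}$.

For the analysis, identify the portals in $Y$ and contract the edges meeting $Y$ in order of rank. Declare failure if an edge leaving $Y$ is chosen before $Y$ has become one vertex. Suppose that $r$ classes without portals remain. Each has degree at least $c$, so the next step fails with probability at most $\tau/(rc/2)\le3/r$. For $r\le3$, some edge inside $Y$ is still available, so the step succeeds with probability at least $1/(\tau+1)$. The overall success probability is at least
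$$(\tau+1)^{-3}\prod_{r=4}^{b\sigma}\Bigl(1-\frac3r\Bigr)\ \ge\ \bigl(b\sigma(\tau+1)\bigr)^{-3}.$$
On success, every vertex of $Y$ is joined to a portal by edges ranked below all edges leaving $Y$, so the search from that portal reaches it. This proves the claim.

After $\operatorname{poly}(b,\log N)$ repetitions, the visited vertices cover all of the at most $2^{b+4}$ sets $Y$ with high probability. Identify all unvisited vertices with $\infty$. The resulting graph has size $\operatorname{poly}(b,\log N)$, and the consequence of Theorem 4 reduces it to a summary. ∎

For a vertex set $C$ in a graph with terminals $s,t$, the *portals of $C$* are its terminals and its vertices with an edge leaving $C$.

**Lemma 4.** *In the setting of Lemma 3, let $H$ be $c$-connected with maximum degree at most $D$, and let a set $C$ be given with its $r$ portals. In $\hat O(r^2)$ time one can decide whether a $\tau$-cut divides $C$. If so, one can choose a union $X$ of $\tau$-cuts that divides $C$ and list the smaller set $Q$ among $C\cap X$ and $C-X$, in $\hat O(r+D|Q|)$ further time.*

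*Proof.* Let $X$ be any $(s,t)$-cut with $h(X)<2c$. Every component of $H[C\cap X]$ or $H[C-X]$ contains a portal. Otherwise, moving that component to the other side would reduce $h(X)$ by at least $c$.

Thus it suffices to test, for each pair $u,v$ of portals, whether some $\tau$-cut contains $u$ but not $v$. If so, let $X$ be the union of all $\tau$-cuts avoiding $v$. Membership in $X$ takes one query, and $h(X)<2c$ by Lemma 1. Search the two sides from their portals, alternately one vertex at a time, until one side is exhausted. The portals of both sides are obtained along the way. ∎

### 2.3. Exact minimization on a grid

Consider a graph with nonnegative weights, terminals $s,t$ and cut function $g$. Suppose that its other vertices occupy positions in two arrays of length $M$, where empty positions are allowed. Let $A_i$ and $B_j$ be the sets of vertices in the first $i$ and $j$ positions of the two arrays. The *grid* of the arrays is
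$$F(i,j)=g(\{s\}\cup A_i\cup B_j),\qquad0\le i,j\le M.$$

**Lemma 5.** *Starting from a graph without edges, a minimizer of $F$ and its value can be maintained in $\log^{O(1)}M$ time per insertion or deletion of a weighted edge, after $\tilde O(M)$ preprocessing.*

*Proof.* Each edge contributes a linear combination of $O(1)$ functions $[i\ge p][j\ge p']$. Hence a two-dimensional range tree evaluates $F$ in polylogarithmic time. By padding, assume that $M+1$ is a power of two.

Let $I$ be a dyadic interval of rows with lower half $I_0$ and upper half $I_1$. By submodularity, $F(i',j)-F(i,j)$ is nonincreasing in $j$ when $i<i'$. So there is a *switching point* $\beta(I)$, possibly infinite, such that
$$\min_{i\in I_1}F(i,j)<\min_{i\in I_0}F(i,j)\iff j\ge\beta(I).$$
Define $\alpha(J)$ for dyadic intervals $J$ of columns in the same way. We store all switching points. Those of the proper subintervals of $I$ locate the minima of any column in $I_0$ and $I_1$ by descent, so $\beta(I)$ can be computed from them by binary search.

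Say that $\beta(I)$ *cuts* $J$ if $\min J<\beta(I)\le\max J$. If it does not, the minimum on $I\times J$ is attained in a known half of $I$. The symmetric statement holds for $\alpha(J)$.

Call $(I,J)$ *critical* if $\beta(I)$ cuts $J$ and $\alpha(J)$ cuts $I$. A switching point cuts $O(\log M)$ dyadic intervals. Therefore each interval belongs to only $O(\log M)$ critical pairs, and these are easily listed.

We store a minimizer for every critical pair. For any other pair, a minimizer is found by halving $I$ or $J$ until a critical pair or a single cell is reached. This takes $O(\log M)$ steps without branching. The minimizer of a critical pair is the better of those for $(I_0,J)$ and $(I_1,J)$.

Now let an edge be updated. Call an interval *touched* if it contains both $p-1$ and $p$, where $p$ is the position of an end of the edge in the corresponding array. There are $O(\log M)$ touched intervals.

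If $I$ is untouched, the change in $F(i,j)$ does not depend on $i\in I$, so $\beta(I)$ is unchanged. The same holds for columns. If both $I$ and $J$ are untouched, $F$ changes by a constant on $I\times J$, so a stored minimizer remains valid.

It therefore suffices to recompute the touched switching points from the bottom up, and then the $O(\log^2M)$ critical pairs with a touched member in increasing order of $|I||J|$. ∎

## 3. Networks with two terminals

### 3.1. Algorithm description and main lemma

A *network* consists of a numbered vertex set $V$ with terminals $s,t$, a multigraph $H$ on $V$ called the *guide*, and a nonnegatively weighted *cost graph* on $V$ with cut function $g$. Vertices other than $s,t$ are *inner*. Lightness always refers to the guide. Cost edges between $s$ and $t$ contribute equally to all $(s,t)$-cuts. They are not stored in the network, and their total weight is kept as an offset by the procedure that created it.

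The network changes in *rounds*. A round deletes some edges and inner vertices, and then *detaches* some new inner vertices from $s$ or $t$. Detaching is the inverse of identifying an inner vertex with a terminal and dropping loops.

We carry a cut through a round by removing the deleted vertices and placing each new vertex on the side of the terminal from which it came. This never increases $h$. Thus light cuts stay light, and generated cuts stay generated.

Fix $c=\Theta(\log N)$. For $D\ge7c$, an *$(M,D)$-network* has at most $M$ inner vertices over its whole history and satisfies the following, initially and after every round:

- the guide is $c$-connected and has maximum degree at most $D$;
- every inner vertex has at most four cost edges.

Its history consists of $O(DM)$ elementary changes.

**Lemma 6 (Main lemma).** *For an $(M,7c)$-network with $1\le M\le N^{O(1)}$, one can maintain, with high probability and in $\hat O(M)$ total time, an $(s,t)$-cut $X$ such that*
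$$g(X)\le g(Y)\qquad\text{for every light }(s,t)\text{-cut }Y.$$
*Its cost and its least inner vertex are available after each round, and it can be listed in $\hat O(|X|)$ time.*

The algorithm is recursive, so we describe it for general $D$. Put $K=2^{\lceil\sqrt{\log N}\rceil}$. If $M\le K$, we compute a minimum cost $(s,t)$-cut after every round. Otherwise put $\theta=M/K$.

We keep a chain
$$\{s\}=S_0\subseteq S_1\subseteq\dots\subseteq S_\ell=V-\{t\},$$
initially with $\ell=1$. Its intermediate members are generated cuts, called *references*. They are carried through all later rounds and are never removed. Every light cut either crosses a reference or lies between consecutive members of the chain. We treat these two cases separately.

*Cuts crossing a reference $S$.* When an inner vertex $u\in S$ first becomes an end of a guide edge leaving $S$, we create an array for $S$ in which every $0.575c$-cut of $H[S]$ for $(s,u)$ is a prefix. We maintain it until $u$ is deleted. We do the same in $H[V-S]$ for the pairs $(v,t)$.

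For each pair of arrays on opposite sides of $S$, we maintain their grid by Lemma 5, treating the positions of $s$ and $t$ as empty. By Lemma 2, every light cut crossing $S$ occurs in one of these grids.

*Cuts between $S_{i-1}$ and $S_i$.* We call $Z=S_i-S_{i-1}$ a *zone*, and the light cuts between $S_{i-1}$ and $S_i$ its *local cuts*. They are tested by applying Lemmas 3 and 4 to the guide with $S_{i-1}$ identified to $s$ and $V-S_i$ identified to $t$. An *atom* is a maximal subset of $Z$ divided by no local cut.

Each zone has a *core* $C\subseteq Z$ divided by no local cut. The rest of $Z$ is its *fringe*. The zone has two *child networks*, which are handled recursively. In both, $S_{i-1}$ is identified to $s$ and $V-S_i$ to $t$. The core is identified with $s$ in one child and with $t$ in the other. Every local cut is thus a light cut of a child.

We start by calling REBUILD on the single zone, and then proceed as in Fig. 1.

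> **REBUILD$(Z)$**
>
> 1. Discard the children of $Z$ and start with the list $(Z)$. While Lemma 4 finds a union $X$ of local cuts dividing a member $Q$, replace $Q$ by $Q\cap X,\ Q-X$ in this order. The final list consists of the atoms.
> 2. If $Z$ is empty or some atom contains all but at most $\theta$ vertices of $Z$, take the empty set or that atom, respectively, as the core. Create the two children.
> 3. Otherwise take the shortest initial part of the list with at least $\theta/2$ vertices. Add its union with $S_{i-1}$ as a reference, and call REBUILD on both new zones.
>
> **ROUND**
>
> 1. Apply the changes. New vertices join the fringe of the first or last zone. Update all arrays and grids.
> 2. In each zone, while a local cut divides the core, apply Lemma 4 and move the smaller part to the fringe.
> 3. Rebuild a zone if, since it was last built, (a) more than $\theta$ arrivals and deletions of vertices have occurred in it, or (b) more than $4\theta$ vertices have moved from its core to its fringe. Otherwise pass any changes to its children.
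> 4. Return the cheapest cut offered by a grid or a child, including offsets.

**Fig. 1.** Maintaining a network.

### 3.2. Performance analysis

**Lemma 7.** *Each array can be maintained in $\hat O(DM)$ total time, with $O(M\log M)$ changes of position.*

*Proof.* By symmetry, consider $J=H[S]$ with terminals $(s,u)$, and put $\tau=0.575c$. The graph $J$ is $0.45c$-connected and $0.575<\frac43\cdot0.45$, so Lemmas 3 and 4 apply.

We partition the used positions into consecutive *blocks*, so that the vertices before each block boundary form a $\tau$-cut. Every block then has $O(c)$ portals. Initially there is one block, at the right end of an array of length $M+1$. A vertex detached from $s$ takes the next position on the left and joins the first block. Deleted vertices leave empty positions, and a block without vertices is merged with a neighbor.

By Lemma 2, every $\tau$-cut consists of some initial blocks and a subset of the next block. If it divides a block, Lemma 4 supplies a dividing cut, which is itself a $\tau$-cut because these cuts form a chain. We swap the smaller part to the appropriate end of the block, insert a boundary, and test both new blocks. When no block is divided, every $\tau$-cut is a prefix.

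Let $|Q|$ be the number of vertices in block $Q$. The potential $\sum_Q|Q|\log|Q|$ rises by $O(\log M)$ for each new vertex. A division lowers it by at least the size of the smaller part. This bounds the swaps and the time for successful tests.

After a round we test the first block. For each deleted edge of $J$, we also test the blocks from the one containing one end to the one containing the other. No further block needs a test, since the value of every cut ending inside such a block is unchanged.

A deleted edge accounts for one test, plus one for each boundary that it crosses. There are $O(M\log M)$ boundaries over the whole history, and each loses at most $\tau$ edges. This bounds the remaining tests. ∎

**Lemma 8.** *An $(M,D)$-network creates $O(K)$ references and $O(K)$ children over its whole history. Each child is a $(6\theta,4D)$-network.*

*Proof.* We first check that references are generated. A division in Step 1 of REBUILD inserts the cut $P\cup(X\cap P')$ between consecutive cuts $P\subset P'$. Here $X$ is generated, $P$ is generated or equals $\{s\}$, and $P'$ is generated or equals $V-\{t\}$. So the inserted cut is generated.

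In Step 3 of REBUILD, every atom has fewer than $|Z|-\theta$ vertices. Hence both new zones have at least $\theta/2$ vertices. In the binary tree of all zones ever created, the leaves have pairwise disjoint vertex sets at their times of creation. There are therefore at most $2M/\theta=2K$ leaves, and fewer than $2K$ references.

Condition (a) causes at most $2K$ rebuilds, since each vertex arrives once and is deleted at most once. Suppose that (b) holds and (a) does not. We show that the rebuild creates a reference.

Let $Q_1,\dots,Q_r$ be the parts moved out of the core, with total size $z>4\theta$. An atom $A$ meets at most one of them, because local cuts stay local. If it meets none, it misses all $z$ vertices. If it meets $Q_i$, it misses the other $z-|Q_i|$ vertices. It also misses the vertices that stayed in the core when $Q_i$ left, and there were at least $|Q_i|$ of those.

In either case $A$ misses at least $z/2>2\theta$ vertices of the original core. At most $\theta$ of these have been deleted. Thus every atom misses more than $\theta$ current vertices, and Step 3 of REBUILD applies. It follows that there are $O(K)$ rebuilds and $O(K)$ children.

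A child starts with at most $\theta$ inner vertices. It receives at most $\theta$ new vertices and $4\theta$ core vertices, all by detachment. Its guide is $c$-connected because it is obtained from $H$ by identifications.

It remains to bound its terminal degrees. Let $Z_0$ be the set of surviving vertices that were in the zone when it was built. Then $h(Z_0)\le2D$. The core is obtained from $Z_0$ by intersecting with at most one generated cut and subtracting at most one other. By (1),
$$h(C)\le2D+2.2c\le3D.\tag{2}$$
Since $h(S_{i-1})$ and $h(S_i)$ are at most $D$, the terminals of each child have degree at most $4D$. ∎

*Proof of Lemma 6.* Every candidate is an $(s,t)$-cut, and every light cut occurs in a grid or is a light cut of a child. Correctness follows by induction.

By Lemma 8, the recursion has depth $O(\sqrt{\log N})$. Hence $D=N^{o(1)}$ throughout.

A reference has $O(c)$ leaving edges, and each end of such an edge moves from a terminal to an inner vertex at most once. So a reference has $O(c)$ arrays and $O(c^2)$ grids. A change of position causes $O(1)$ cost edge updates in each grid using that array.

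Cores, and the sets examined in REBUILD, have $O(D)$ portals by the argument for (2). Offsets are computed by scanning the network when a child is created, and are then adjusted after every elementary change. Lemmas 3–5, 7 and 8 now bound the work of one network, excluding its children, by $MR$, for one value $R=N^{o(1)}$ valid at all depths. This also covers the case $M\le K$.

The bounds $6\theta$ of all its children sum to $O(M)$. The total time is therefore
$$MR\cdot2^{O(\sqrt{\log N})}=\hat O(M).$$

Finally, the returned cut is a disjoint union of $\hat O(1)$ zones, cores, array prefixes and single vertices. Keeping the current vertices of these sets in balanced search trees supports the required access to it. ∎

## 4. General weighted graphs

### 4.1. Algorithm description

Replace each vertex of $G$ by a path with one vertex for each incident edge. Give the path edges a weight larger than $w(E)$. The new graph has $N$ vertices and maximum degree three. Minimum cuts of components with at least two original vertices are preserved, and volume becomes cardinality. Multiply all weights by $N+1$, and denote the resulting cut function by $d$.

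We keep one structure for each component. When a deletion disconnects a component, which we detect by [13], we delete the smaller part from its structure and start a new structure for that part. Each vertex enters $O(\log N)$ structures. It thus suffices to handle one graph with initially $n_0$ vertices, which loses edges and vertices but is connected after each operation, in $\hat O(n_0)$ time.

Among the nonempty proper vertex sets, those minimizing
$$g(X)=d(X)+|X|$$
are the smallest sides of minimum cuts. They are pairwise disjoint. Indeed, two that intersect cannot cover all vertices, so their intersection would be a smaller side of a minimum cut by submodularity. Call the one with the least vertex *canonical*. The algorithm returns the canonical set.

The correct answers are now determined by the deletions. Fix the adversary's own random choices, and consider the sequence of graphs that arises when all answers are correct. This sequence is independent of our random choices, and the execution follows it until the first error. We may therefore analyze this fixed sequence.

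*Levels.* Let $\delta=1/160$ and $\mu_i=(N+1)(1+\delta)^i$. We need $O(\log N)$ values of $i$. Level $i$ is *visited* only when the current graph is $\mu_i$-connected. A visit applies all deletions since the previous visit as one round.

To form the guide $H$ of level $i$, cap all weights at $\lfloor2\mu_i\rfloor$. Keep each unit of weight independently with probability $p=\gamma\log N/\mu_i$, where $\gamma$ is a large constant. This sample is drawn once, and an edge's copies are deleted with it.

Karger's sampling theorem [15] states that, at this rate, all cuts of a $\mu_i$-connected graph are within a factor $1\pm\delta$ of their expectations with high probability. Put $c=(1-\delta)p\mu_i$. By a union bound, at every visit:

- $H$ is $c$-connected and has maximum degree at most $7c$;
- every set with $d(X)<\mu_{i+1}$ is light, since $(1+\delta)^2/(1-\delta)<1.025$.

*Trials.* For each level and each $j=0,\dots,\lceil\log_2n_0\rceil$, we make $\Theta(\log N)$ independent trials. In a trial, each vertex independently becomes a *source* with probability $2^{-j-1}$, a *sink* with the same probability, and otherwise neither. A trial is discarded when it has no sink left.

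For a vertex $v$, let $U_v$ be the union of the light sets that contain $v$ and no sink. Lemma 1 shows that a nonempty $U_v$ is the union of at most two such sets, and that $h(U_v)\le1.05c$. Note that $u\in U_v$ if and only if $v\in U_u$. Once this holds, it holds at all later visits at which both vertices are present.

For each source $x$ with $U_x\ne\emptyset$, we keep a network with $s=x$ and with all vertices outside $U_x$ identified to $t$. Its guide comes from $H$. Its cost graph comes from the weighted graph, together with a unit edge from every vertex of $U_x$ to $t$, so its cut function is $g$. When $U_x$ grows, vertices are detached from $t$. We apply Lemma 6, restarting with a doubled bound $M$ whenever necessary.

*Answering.* Initially and after each operation, visit the levels $i=0,1,\dots$ in order. Each level keeps the sets offered by its networks in a heap, ordered by $g$ and then by least vertex. Return the first set in the heap if it satisfies $d(X)<\mu_{i+1}$. Otherwise continue with the next level.

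### 4.2. Performance analysis

**Lemma 9.** *With high probability, the algorithm visits level $i$ only when the graph is $\mu_i$-connected, and it always returns the canonical set.*

*Proof.* Let $X^*$ be canonical, with $\mu_i\le d(X^*)<\mu_{i+1}$. No earlier level returns a set, since all offered sets are nonempty and proper. The graph is sufficiently connected for levels $0,\dots,i$, and $X^*$ is light at level $i$.

Choose $j$ with $2^{j-1}<|X^*|\le2^j$. The complement of $X^*$ is at least as large as $X^*$. So with constant probability a trial has a source $x\in X^*$, no sink in $X^*$, and a sink outside it. With high probability some trial succeeds.

In that trial $X^*\subseteq U_x$. By Lemma 6, the network of $x$ offers a minimizer of $g$ containing $x$. This is $X^*$, because minimizers are disjoint. The heap places it first. ∎

**Lemma 10.** *With high probability, one trial takes $\hat O(n_0)$ total time.*

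*Proof.* We first bound the sizes of the networks. At each visit there are $N^{O(1)}$ light sets [16], and they are independent of the choice of sources and sinks. A fixed set $X$ has no sink with probability at most $\exp(-|X|2^{-j-1})$. It has no sink and at least $r$ sources with probability at most $2^{-r}$. Hence, with high probability, every $U_v$ always has $O(2^j\log N)$ vertices and $O(\log N)$ sources. The total number of sources is $O(n_02^{-j}+\log N)$.

Consider a pair $(x,v)$ such that $x$ is a source and $v$ belongs to $U_x$ at some visit. At the last visit with both present, $v\in U_x$ and $x\in U_v$. This is the last visit of $x$ or the last visit of $v$. The number of such pairs is therefore at most
$$O(n_02^{-j}+\log N)\cdot O(2^j\log N)+n_0\cdot O(\log N)=O(n_0\log^2N).\tag{3}$$
By Lemma 6, all networks together take $\hat O(n_0)$ time.

It remains to maintain the sets $U_x$. Let $H'$ be $H$ with all sinks identified to a vertex $t$. Lemma 3 on $H'$ tests membership in any $U_v$. Since $h(U_v)<2c$, a nonempty $U_v$ and its complement both induce connected subgraphs of $H'$.

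Thus $U_x$ can be extended by a search from the $O(c)$ edges leaving its surviving part, or from $x$ if it was empty. This takes $\hat O(1)$ time, plus $\hat O(1)$ for each new vertex. At the first visit we do this for every source.

At a later visit, $U_x$ can gain a vertex only if some set $X\ni x$ without sinks has become light. Some guide edge leaving $X$ was then deleted. Its end $a\in X$ satisfies $x\in U_a$. So it suffices to list the $O(\log N)$ sources in $U_a$ for each surviving end $a$ of a deleted guide edge, and to extend their sets.

For this purpose we keep a dynamic spanning forest of $H'$ [13], represented by top trees [2]. Suppose that $U_a\ne\emptyset$. While $a$ is connected to $t$, use binary search and membership tests on the forest path to find an edge leaving $U_a$, and delete that edge temporarily. Both sides are connected, so the process ends exactly when all $O(c)$ edges leaving $U_a$ have been deleted. The tree containing $a$ then spans $U_a$. We list its sources, which are kept marked, and restore the edges.

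This takes $\hat O(1)$ amortized time for each deleted guide edge. Together with (3), it proves the lemma. ∎

*Proof of Theorem 2.* There are $\log^{O(1)}N$ trials in each structure. Lemmas 9 and 10 give correctness and the time bound $\hat O(n_0)$. The values $n_0$ sum to $O(N\log N)$ over all structures. The canonical set is listed by Lemma 6. ∎

*Proof of Theorem 1.* Keep the components in a heap ordered by minimum cut weight. At each step, list the side $X$ supplied by Theorem 2 for the first component, and delete the edges leaving $X$. Both sides of a minimum cut of a connected graph are connected, so after each step the components are exactly the parts of the greedy partition.

Apart from the deletions, a step takes $\hat O(\operatorname{vol}(X))$ time. Whenever a vertex belongs to $X$, the volume of its part falls by at least half. These volumes therefore sum to $O(m\log m)$. ∎

## 5. Conclusion and remark

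For graphs with polynomially bounded integer weights, the whole greedy splitting sequence costs no more than one minimum cut computation, up to a factor $m^{o(1)}$. The same holds for maintaining exact minimum cuts through any sequence of deletions.

Theorem 2 is unlikely to extend to a mixture of weighted insertions and deletions. With $O(n)$ such updates one can place very heavy paths through a set $S$ and through its complement. The minimum cut weight then reveals whether $S$ is independent in the original graph. Under the online matrix-vector conjecture [12], this rules out update time $O(n^{1-\epsilon})$. The reduction is essentially the one in [21]. Exact decremental flow values between two prescribed vertices also have polynomial conditional lower bounds [5].

Our proof uses both the connectivity of the whole guide and the three-set inequality in Lemma 1. It therefore does not cover the variants of GSA with a target set or on hypergraphs that are treated in [25]. We leave open whether these can be run in almost-linear time, and whether our algorithm can be made deterministic.

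## References

1. Abboud, A., Li, J., Panigrahi, D., Saranurak, T.: All-pairs max-flow is no harder than single-pair max-flow: Gomory–Hu trees in almost-linear time. In Proc. FOCS 2023
2. Alstrup, S., Holm, J., de Lichtenberg, K., Thorup, M.: Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms* **1**, 243–264 (2005)
3. Benczúr, A.A.: A representation of cuts within 6/5 times the edge connectivity with applications. In Proc. FOCS 1995
4. van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Meierhans, S., Probst Gutenberg, M., Sachdeva, S.: Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. arXiv:2407.10830 (2024)
5. Dahlgaard, S.: On the hardness of partially dynamic graph problems and connections to diameter. In Proc. ICALP 2016
6. Dodis, Y., Ostrovsky, R., Reyzin, L., Smith, A.: Fuzzy extractors: how to generate strong keys from biometrics and other noisy data. *SIAM J. Comput.* **38**, 97–139 (2008)
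7. El-Hayek, A., Henzinger, M., Li, J.: Deterministic and exact fully-dynamic minimum cut of superpolylogarithmic size in subpolynomial time. In Proc. SODA 2026
8. Gawrychowski, P., Mozes, S., Weimann, O.: A note on a recent algorithm for minimum cut. In Proc. SOSA 2021
9. Goranci, G., Henzinger, M., Nanongkai, D., Saranurak, T., Thorup, M., Wulff-Nilsen, C.: Fully dynamic exact edge connectivity in sublinear time. In Proc. SODA 2023
10. Gomory, R.E., Hu, T.C.: Multi-terminal network flows. *J. Soc. Indust. Appl. Math.* **9**, 551–570 (1961)
11. Goranci, G., Räcke, H., Saranurak, T., Tan, Z.: The expander hierarchy and its applications to dynamic graph algorithms. In Proc. SODA 2021; arXiv:2005.02369
12. Henzinger, M., Krinninger, S., Nanongkai, D., Saranurak, T.: Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In Proc. STOC 2015
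13. Holm, J., de Lichtenberg, K., Thorup, M.: Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *J. ACM* **48**, 723–760 (2001)
14. Jin, W., Sun, X.: Fully dynamic s-t edge connectivity in subpolynomial time. In Proc. FOCS 2021
15. Karger, D.R.: Random sampling in cut, flow, and network design problems. *Math. Oper. Res.* **24**, 383–413 (1999)
16. Karger, D.R.: Minimum cuts in near-linear time. *J. ACM* **47**, 46–76 (2000)
17. Kenneth-Mordoch, Y., Krauthgamer, R.: Fully dynamic edge connectivity in $\tilde O(n^{12/13})$ time. arXiv:2607.10689 (2026)
18. Kratsch, S., Wahlström, M.: Representative sets and irrelevant vertices: new tools for kernelization. *J. ACM* **67**(3), Article 16 (2020)
19. Li, J., Panigrahi, D.: Deterministic min-cut in poly-logarithmic max-flows. In Proc. FOCS 2020
20. Mukhopadhyay, S., Nanongkai, D.: Weighted min-cut: sequential, cut-query, and streaming algorithms. In Proc. STOC 2020
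21. Nalam, C., Saranurak, T.: Maximal $k$-edge-connected subgraphs in weighted graphs via local random contraction. In Proc. SODA 2023; arXiv:2302.02290
22. Overmars, M.H., van Leeuwen, J.: Maintenance of configurations in the plane. *J. Comput. System Sci.* **23**, 166–204 (1981)
23. Saran, H., Vazirani, V.V.: Finding $k$-cuts within twice the optimal. *SIAM J. Comput.* **24**, 101–108 (1995)
24. Saranurak, T., Yuan, W.: Maximal $k$-edge-connected subgraphs in almost-linear time for small $k$. arXiv:2307.00147 (2023)
25. Zhao, L., Nagamochi, H., Ibaraki, T.: Greedy splitting algorithms for approximating multiway partition problems. *Math. Program.* **102**, 167–183 (2005)
26. Fully dynamic exact minimum cut in graphs with low edge connectivity. arXiv:2612.37916 (2026)
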